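# Complete Linkage Clustering in $d$ Dimensions in $O(n^{2-\sqrt{2/(d+2)}})$ Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that the exact complete linkage clustering of $n$ arbitrary points in Euclidean $d$-space, for fixed $d$, can be computed deterministically in $O(n^{2-\sqrt{2/(d+2)}})$ time on the real RAM. For every $d\ge5$ the method also lowers the classical exponent for the diameter and the minimum spanning tree. The new exponent is within $O(1/d)$ of the best possible, unless the exponent for Hopcroft's problem on real inputs can be improved. Furthermore, $n$ given linear functions can be minimized over $n$ points of $\mathbb R^4$ in $O(n^{1+\varepsilon})$ total time.

## 1. Introduction

The complete linkage (c-link) method builds a hierarchy on a set $S$ of $n$ points from the bottom up. It starts with the singletons and keeps uniting two clusters $A$ and $B$ for which $\delta(A,B)=\max\{|ab|:a\in A,\ b\in B\}$ is smallest. Ties may be broken arbitrarily. The output is the list of mergings with their distances.

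Quadratic time suffices for any dissimilarity [18]. Krznaric and Levcopoulos [14] obtained $O(n\log^2n)$ time in the Euclidean plane. In higher dimensions they obtained $O(n\log n)$ time for the $L_1$ and $L_\infty$ metrics, but only an approximation for the Euclidean metric [15]. Their analysis shows that the whole difficulty lies in evaluating c-link distances exactly.

The last merging reveals the diameter of $S$. For $d\ge4$, the best published exponent for the diameter is $2-2/(\lceil d/2\rceil+1)$. The same holds for bichromatic closest pairs and for minimum spanning trees, that is, single linkage [1], [8], [17]. This exponent dates from the early 1990s. For $d=3$, Cheng, Mo, and Ding [9] recently gave a near-linear randomized algorithm for minimum spanning trees. When $d$ grows with $n$, the strong exponential time hypothesis rules out any exponent below 2 [19], [21].

We show that the saving in the exponent can be raised from about $4/d$ to about $\sqrt{2/d}$. For every fixed $d$, the c-link clustering and the other problems just mentioned can be solved deterministically in $O(n^\alpha)$ time for some $\alpha<2-\sqrt{2/(d+2)}$.

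| $d$ | 5 | 6 | 7 | 10 | 30 |
|---|---|---|---|---|---|
| Previous exponent for the diameter | 1.5 | 1.5 | 1.6 | 1.667 | 1.875 |
| New exponent is less than | 1.466 | 1.5 | 1.529 | 1.592 | 1.75 |

The model is the real RAM with arithmetic and comparisons. Nothing is assumed about the precision, spread, or general position of the points. The hidden constants depend on $d$ and come from a compactness argument, so we have no explicit bound on them.

Even the factor $\sqrt2$ cannot be increased without improving the exponent for Hopcroft's problem on real inputs (Proposition 6.1). The same proof answers $n$ offline halfspace emptiness queries on $n$ points of $\mathbb R^4$ in $O(n^{1+\varepsilon})$ time. The previous bound was $O(n^{4/3})$ [8], and in $\mathbb R^5$ the problem is at least as hard as Hopcroft's problem in the plane [10].

Section 2 collects the tools. Section 3 reduces clustering to batches of farthest-point queries. Section 4 answers a batch by divide and conquer, with the subproblems chosen by a linear program. If that program could fail, its dual solutions would converge to a random point on a random supporting hyperplane, each revealing information about the other at rate about $1/\kappa$. Section 5 shows that such a pair needs about $\kappa^2/2$ dimensions.

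## 2. Preliminaries

Constants may depend on the dimension. A hyperplane *crosses* a set if it meets the set without containing it. Cubes are axis-parallel, and $\Pi_W$ is the orthogonal projector onto a subspace $W$.

**Fact 2.1** [16]. *For $s\le n$, a multiset of $n$ points in an open box in $\mathbb R^e$ can be split into classes of between $n/s$ and $2n/s$ points with the following property. Each class lies in a relatively open polytope with $O(1)$ vertices inside the box, and every hyperplane crosses $O(s^{1-1/e})$ of the polytopes. For fixed $s$ this takes $O(n)$ time.*

**Fact 2.2** [4], [12]. *For a finite multiset in $\mathbb R^e$ and an integer $s$, there are nonzero polynomials $f_1,\dots,f_s$ of total degree $O(2^{s/e})$ such that each cell $\{\pm f_1>0,\dots,\pm f_s>0\}$ contains at most a $2^{-s}$ fraction of the points. A semialgebraic set of dimension $e'$ and bounded description complexity meets $O(2^{se'/e})$ cells.*

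(Such a set lies in a variety of dimension $e'$ and bounded degree, to which [4] applies.)

**Fact 2.3** ([5]; see [11] for $j=1$). *Consider a finite list of $j$-dimensional subspaces $W\subset\mathbb R^D$. Suppose that, for every proper nonzero subspace $U$, the average of $\dim(W\cap U)$ is less than $(j/D)\dim U$. Then there is an invertible linear map $g$ such that the average of $\Pi_{gW}$ is $(j/D)I$.*

For fixed sizes, the existence statements in these facts are first-order, so they hold over every real closed field [6].

The merging distances never decrease, and the diameter of a cluster is the distance at which it was formed. By *time $t$* we mean the moment when exactly the mergings at distance less than $t$ have been made. The next lemma and its proof by types are adapted from [14].

**Lemma 2.4.** *There is a constant $M$ such that, at any time $t$, every cube of side $t$ meets at most $M$ clusters.*

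*Proof.* This is clear for small $t$, so it suffices to pass from $t$ to $2t$. The clusters that meet a cube of side $2t$ at time $2t$ lie in the concentric cube $Q$ of side $6t$. Let $N(u)$ be the number of clusters contained in $Q$ at time $u$. Then $N(t)\le6^dM$.

Fix $R$ with $2^R\ge2\cdot6^d$, and cut $Q$ into a constant number of subcubes of diameter at most $t/R$. The *type* of a cluster is the set of subcubes that it meets. Let $\lambda$ be the number of types. Two clusters of the same type at time $u$ have c-link distance less than $u+t/R$, so at most one of them is still unmerged at that time. Hence $N(u+t/R)\le\lambda+N(u)/2$. This gives $N(2t)\le2\lambda+M/2$, and $M=4\lambda$ works. $\square$

## 3. An Outline of the Algorithm

### 3.1. Scheduling the Queries in Advance

Our farthest-point algorithm is offline, so the query points must be known before the clusters are. For every $v\in S$ and $1\le j\le\log_2n$, let $r$ be the radius of the smallest closed cube centered at $v$ that contains at least $2^j$ points. We call $(v,r)$ a *request*. Its *time* is $r/6$, and its *region* is the cube of radius $4r$ centered at $v$.

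The $O(n\log n)$ requests can be found in $n\log^{O(1)}n$ time by binary search and orthogonal range counting. They play the role of a well-separated pair decomposition [7].

**Observation 3.1.** *If $a,b\in S$ have $L_\infty$ distance $\ell>0$, then there is a request $(v,r)$ with $v\in\{a,b\}$ and $\ell/3<r\le4\ell/3$.*

*Proof.* The cubes of radius $\ell/3$ around $a$ and $b$ are disjoint. Let $v$ be the center of one with no more points than the other, say $m$ points. The cube of radius $4\ell/3$ around $v$ has at least $2m$ points, and $(m,2m]$ contains a power of 2. $\square$

### 3.2. Merging the Clusters

Much as in [14], each cluster is kept partitioned into *pieces*. Their sizes are distinct powers of 2, and after a merging we repeatedly unite pieces of equal size. One point of each piece is its *anchor*.

To *serve* a request $(v,r)$, we take every piece whose anchor lies in its region, find the point of that piece farthest from $v$, and record this pair of points. Two clusters are joined by an edge if a recorded pair connects them. The weight of the edge is the greatest length of such a pair.

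Let $t$ be the time of the earliest unserved request, or $\infty$ if there is none. If the lightest edge has weight less than $t$, we merge its endpoints. Otherwise we serve that request. This is repeated until one cluster remains.

To prove correctness, suppose that all mergings so far were c-link mergings, made at their true distances. Then all clusters have diameter less than $t$, and the corresponding statement held whenever a request was served.

We claim that any clusters $A,B$ with $\delta(A,B)<4t$ are joined by an edge of weight $\delta(A,B)$. Let $a,b$ realize this distance, and let $(a,r)$, say, be given by Observation 3.1. Its time is less than $|ab|/4$, so it has been served. At that moment the anchor of the piece of $b$ was within $L_\infty$ distance $3r+r/6$ of $a$. Hence a pair of length at least $|ab|$ connecting $A$ and $B$ was recorded, which proves the claim.

An edge of weight less than $t$ joins clusters at c-link distance less than $3t$, so its weight is exact. Consequently we merge only closest pairs, and a request is served only when its time has come.

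### 3.3. Analysis of the Run Time

By Lemma 2.4, a request involves $O(\log n)$ pieces. They can be found by dynamic orthogonal range reporting on the anchors. Thus, if $q_V$ is the number of requests that involve the piece $V$, then $\sum_Vq_V=O(n\log^2n)$. Also $\sum_V|V|=O(n\log n)$.

When a piece $V$ lacks the answer to a request, we list the next $|V|$ requests, starting with this one, whose regions contain its anchor. This is again orthogonal range searching. We answer them as one batch and store the answers. If a batch costs $O(|V|^\alpha)$ with $\alpha>1$, the total cost is
$$\sum_V(1+q_V/|V|)\,O(|V|^\alpha)=O(n^\alpha\log^2n).$$
The graph is maintained in $n\log^{O(1)}n$ time, using a priority queue and always moving the smaller adjacency list. We obtain the following lemma.

**Lemma 3.2.** *Suppose that, for any two sets of at most $m$ points in $\mathbb R^d$, a farthest point of the second set can be found for every point of the first in $O(m^\alpha)$ total time, where $\alpha>1$. Then the c-link clustering can be computed in $O(n^\alpha\log^2n)$ time.*

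## 4. Computing Farthest Points in Batches

In the *batch problem of rank $D$* we are given $X,Y\subset\mathbb R^{D-1}$, and for each $x\in X$ we must find a $y\in Y$ minimizing $\langle x,y\rangle$. Since $|ab|^2=|a|^2-\langle(2a,-1),(b,|b|^2)\rangle$, farthest and nearest points in $\mathbb R^d$ are batch problems of rank $d+2$.

We first describe the only obstacle to our algorithm. Let $K$ be a nonprincipal ultrapower of $\mathbb R$. It is a countably saturated real closed field. An ultraproduct of finite lists is a *hyperfinite list*, and it carries the uniform Loeb probability measure. Every event agrees almost surely (a.s.) with an internal one, and Fubini's theorem holds for independent draws [3].

**Definition 4.1.** Let $(x,y)$ be a random entry of a hyperfinite list in $K^D\times K^D$. Let $\mathcal A$ be the $\sigma$-algebra generated by the events $\langle u,x\rangle>0$ for $u\in K^D$, and define $\mathcal B$ likewise from $y$. For $p,q>1$, we call $(x,y)$ a *$(p,q)$-contact system of rank $D$* if

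1. $\langle x,y\rangle\le0$ a.s.;
2. $\langle x,y'\rangle>0$ a.s., where $y'$ is an independent copy of $y$; and
3. there are finite measures $\mu$ on $\mathcal A$ and $\nu$ on $\mathcal B$ such that $\mathbb E[fg]\le\|f\|_{L^p(\mu)}\|g\|_{L^q(\nu)}$ for all $\mathcal A$-measurable $f\ge0$ and $\mathcal B$-measurable $g\ge0$.

**Theorem 4.2.** *Let $(p-1)(q-1)=1/\kappa^2$ with $\kappa>1$. If a $(p,q)$-contact system of rank $D$ exists, then $D\ge6$, and for some integer $1\le c\le D$,*
$$\frac{\kappa+1}{D}\le\frac{c\kappa}{(1+\kappa\sqrt c)^2}+\frac1{1+\kappa\sqrt c}.\tag{$*$}$$

The proof occupies Section 5. The right side of $(*)$ is less than $2/(\kappa+1)$, because for $u=\sqrt c$,
$$2(1+u\kappa)^2-(\kappa+1)(u^2\kappa+u\kappa+1)=\kappa u(u-1)(\kappa-1)+(2u-1)\kappa+1>0.$$
So $(*)$ fails for $\kappa=\sqrt{2D}-1$, and by continuity also for slightly smaller $\kappa$. Let $D\ge3$, and fix a rational $\kappa$ with $1<\kappa<\sqrt{2D}-1$ for which no contact system of rank $D$ exists. If $D\le5$, we may take $\kappa$ arbitrarily close to 1.

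The points $(\sigma,\tau)\in[0,1]^2$ with $\kappa^2(1-\sigma)(1-\tau)=\sigma\tau$ form a strictly concave arc from $(0,1)$ to $(1,0)$. Its interior points are the pairs $(1/p,1/q)$ of the theorem. Fix a small rational $\varepsilon>0$, and define the *cost* of a subproblem with $n$ and $m$ points by
$$\Psi(n,m)=\max_{(\sigma,\tau)\text{ on the arc}}n^{\sigma+\varepsilon}m^{\tau+\varepsilon}.$$
Then $\Psi(n,m)\ge\max(n,m)$ for $n,m\ge1$, and $\Psi(n,n)=n^{2-2/(\kappa+1)+2\varepsilon}$.

Let $s$ be a large constant, $n=|X|$, and $m=|Y|$. If $\min(n,m)<s$, we examine all pairs. Otherwise a *splitting step* proceeds as follows.

1. Apply Fact 2.1 to $Y$ and pick a representative of each class. Each $x$ notes its best representative and the corresponding value $\theta_x$. Put $\hat x=(x,-\theta_x)$ and $\hat y=(y,1)$. Only pairs with $\langle\hat x,\hat y\rangle<0$ still matter.
2. Apply Fact 2.1 to the points $\hat x$. On each side, form the arrangement of the hyperplanes that define the polytopes. Its faces that contain input points are the *cells*.
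3. Call a pair of cells, one from each side, *critical* if it contains two vectors with negative inner product. A *block* is a subproblem formed by a union of cells on each side. Give nonnegative weights to the blocks so that each critical pair lies in blocks of total weight at least 1, and so that the weighted cost is within a factor 2 of the minimum.

The last step is a linear program of constant size, so the splitting step takes $O(n+m)$ time.

**Lemma 4.3.** *If $s$ is large enough, the minimum weighted cost is always at most $\Psi(n,m)/4$.*

*Proof.* A cell lies in the polytope of each of its input points. Hence the cells crossed by a hyperplane hold only an $O(s^{-1/D})$ fraction of the points.

Critical pairs also hold only an $O(s^{-1/D})$ fraction of $X\times Y$. To see this, take polytopes $\Delta,\Delta'$ from the two sides, and fix an input point $\hat x\in\Delta$. It is nonnegative on the representative of $\Delta'$. If $\hat x^\perp$ does not cross $\Delta'$, then $\hat x$ is nonnegative on all vertices $v$ of $\Delta'$. If, in addition, no $v^\perp$ crosses $\Delta$, then the inner product is nonnegative on all of $\Delta\times\Delta'$.

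Suppose that the lemma fails for arbitrarily large $s$. By duality, each counterexample has a probability distribution on its critical pairs that gives every block probability at most $5\Psi(\text{block})/\Psi(n,m)$. We may take it to be rational. In each critical pair choose two vectors with negative inner product. Then translate the first side slightly in its last coordinate, so that these products stay negative and all products in noncritical pairs become positive. Let $(x,y)$ be the ultraproduct of the resulting random pairs. Condition 1 of Definition 4.1 holds.

Any set of cells that holds a fraction $\xi$ of the points on its side has probability at most $5\xi^\varepsilon$. By Markov's inequality, all but an $o(1)$ fraction of the points of $X$ are in critical pairs with only an $o(1)$ fraction of $Y$. So independent draws form a critical pair with probability $o(1)$, and condition 2 holds.

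Let $\mu,\nu$ be the limits of the uniform distributions on the two input sets. Take the limit of $(\log n,\log m)/\log nm$, and let $(\sigma,\tau)$ be the unique point of the arc that is extreme in this direction. For fixed $a,b>0$, the maximizers in $\Psi(an,bm)$ tend to $(\sigma,\tau)$. Therefore $\lim\Psi(an,bm)/\Psi(n,m)\le a^{\sigma+\varepsilon}b^{\tau+\varepsilon}$. Since crossed cells are negligible,
$$\Pr(x\in A,\ y\in B)\le5\,\mu(A)^{\sigma+\varepsilon}\nu(B)^{\tau+\varepsilon}$$
for finite Boolean combinations $A,B$ of halfspaces. By approximation this extends to the generated $\sigma$-algebras.

Choose an interior point $(1/p,1/q)$ of the arc with $1/p<\sigma+\varepsilon$ and $1/q<\tau+\varepsilon$. If $\|f\|_p=1$, then $\mu(f>u)\le\min(1,u^{-p})$, so $\int_0^\infty\mu(f>u)^{\sigma+\varepsilon}du=O(1)$. The same holds for $g$. Integrating over level sets, and rescaling $\mu$, gives condition 3. This contradicts the choice of $\kappa$. $\square$

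It remains to remove the weights. Apply the splitting step recursively to depth $l$, multiplying the weights, and let each $x$ keep the best point that it has noted anywhere. Every pair that would still improve on this lies in last-level blocks of total weight at least 1. Their weighted cost is at most $2^{-l}\Psi(n,m)$.

Membership in these blocks is decided by the signs of $2^{O(l)}$ affine functions, since each $\theta_x$ is piecewise linear in $x$. The points therefore fall into $2^{O(l)}$ groups with identical membership. Apply the greedy set cover algorithm to the pairs of groups that have total weight at least 1. It selects blocks of total cost $O(l)2^{-l}\Psi(n,m)$, which is at most $\Psi(n,m)/2$ for a suitable constant $l$.

We solve the selected blocks recursively. The work outside the recursive calls is $O(n+m)$, so the total time is $O(\Psi(n,m))$. Together with Lemma 3.2, this gives our main results.

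**Theorem 4.4.** *For every fixed $D\ge3$ there is $\alpha<2-\sqrt{2/D}$ such that the batch problem of rank $D$ on $n$ real vectors can be solved deterministically in $O(n^\alpha)$ time. For $D\le5$, any $\alpha>1$ will do.*

**Theorem 4.5.** *For every fixed $d$ there is $\alpha<2-\sqrt{2/(d+2)}$ such that the complete linkage clustering of any $n$ points in Euclidean $d$-space can be computed deterministically in $O(n^\alpha)$ time.*

The same bound follows directly for the diameter and for bichromatic closest pairs. It follows for minimum spanning trees by the reduction in [1]. Halfspace emptiness in $\mathbb R^4$ is the case $D=5$.

## 5. Bounding the Rank of a Contact System

We now prove Theorem 4.2. We may assume that $D$ is the least rank of any $(p,q)$-contact system.

Conditioning on an event of positive probability gives another contact system. Singular parts of $\mu$ and $\nu$ can be dropped, so we always take both to be absolutely continuous with respect to the probability. Conditioning on signs shows that $D\ge2$. By minimality, neither $x$ nor $y$ *charges* a hyperplane, that is, lies in a fixed proper linear subspace with positive probability. Put
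$$\kappa_1=\frac p{q(p-1)},\qquad\kappa_2=\frac q{p(q-1)}.$$
Then $\kappa_1\kappa_2=\kappa^2$. Since $\kappa>1$, we have $1/p+1/q>1$ and $\kappa_1,\kappa_2>1$.

Condition 3 is a hypercontractive inequality. The idea that such inequalities bound information and correlation goes back to Ahlswede and Gács [2]. Call an event *common* if it agrees a.s. both with an event of $\mathcal A$ and with one of $\mathcal B$.

**Lemma 5.1.** (a) *A finite partition into $\mathcal B$-events with entropy $H$ has mutual information at most $H/\kappa_2+O(1)$ with $\mathcal A$. The symmetric statement holds with $\kappa_1$.*

(b) *The $\sigma$-algebra of common events has an atom.*

*Proof.* Normalize $\mu$ and $\nu$, at the price of a constant $C$ in condition 3. For a part $B$, let $f_B$ be the density of $\Pr(\cdot\mid B)$ on $\mathcal A$ with respect to $\mu$. Jensen's inequality and duality give
$$\int f_B\log f_B\,d\mu\le p\log\|f_B\|_{p/(p-1)}\le p\log\frac{C\nu(B)^{1/q}}{\Pr(B)}.$$
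The average of the left side bounds the mutual information. The average of $\log\nu(B)$ is at most $-H$. This proves (a).

If there were no atom, we could split the space into $N$ common events of probability $1/N$. One of them would have measure $O(1/N)$ under both $\mu$ and $\nu$. Then $1/N=O(N^{-1/p-1/q})$, which is false for large $N$. $\square$

After conditioning on an atom, every common event has probability 0 or 1. We then call the system *ergodic*.

### 5.1. Passing to a Residue Field

Real inputs may have structure at wildly different scales. The purpose of this subsection is to turn approximate incidences into exact ones.

Assume that the system is ergodic, and let $|\cdot|$ be the maximum norm. For $\gamma>0$ in $K$, a *$\gamma$-slab* is a set $\{z:|\langle u,z\rangle|\le\gamma|u||z|\}$ with $u\ne0$. A random vector is *$\gamma$-thick* if it lies in each $\gamma$-slab with probability zero.

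**Lemma 5.2.** *Suppose that, after conditioning on some event, $\langle x,y'\rangle\ge\gamma|x||y'|$ a.s. Then $x$ and $y$ are $(\gamma/8D)$-thick on that event.*

*Proof.* Note that $\gamma\le D$. Suppose that $y$ lies with positive probability in a $(\gamma/8D)$-slab with normal $u$. Condition on this, and on the coordinates and signs at which $|x|$ and $|y|$ are attained, say $|x|=x_i$ and $|y|=y_j$.

Project $y$ to $y^*\in u^\perp$ along the axis on which $|u|$ is attained. This changes one coordinate by at most $\gamma|y|/8D$. The bilinear form $\langle x,y^*\rangle-(\gamma/2)x_iy_j^*$ is then negative on the actual pair and positive on an independent pair. It has rank at most $D-1$, which contradicts minimality. The argument for $x$ is the same. $\square$

**Lemma 5.3.** *Let $g$ be invertible. If $gx$ is $\gamma$-thick on some event of positive probability, then $\gamma$ is infinitesimal and $gx$ is $\gamma^2$-thick.*

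*Proof.* Using $(gx,g^{-T}y)$, we may take $g=I$. If $\gamma$ is not infinitesimal, finitely many $\gamma$-slabs cover $K^D$. This proves the first assertion.

Let $A(\gamma)\in\mathcal A$ be the largest event on which $x$ is $\gamma$-thick. It is obtained by removing a countable union of slabs of the greatest possible probability. Define $B(\gamma)\in\mathcal B$ likewise. By Fubini's theorem, the hypothesis of Lemma 5.2 holds on either event. Hence $A(\gamma)\subset B(\gamma/8D)$ and $B(\gamma)\subset A(\gamma/8D)$ a.s. So the union of the events $A(\gamma/N)$, $N=1,2,\dots$, is common and has probability 1. $\square$

By Fact 2.3 with $j=1$, we may choose coordinates so that $\mathbb E\,\Pi_{Kx}=I/D$. Then there is a real $a>0$ such that $x$ avoids each $a$-slab with probability at least $a$. Let $\Gamma$ be the set of $\gamma$ for which $x$ is $\gamma$-thick in these coordinates.

**Lemma 5.4.** *If $\gamma\in\Gamma$, then $\sqrt\gamma\in\Gamma$.*

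*Proof.* Normalize $|x|=1$ and put $\theta=\gamma^{1/10}$. We maintain a map $g$, initially $I$, and an event of positive probability on which $|gx|\le1$.

If $gx$ is not $\theta$-thick on this event, restrict the event to an offending slab with normal $u$. Then replace the coordinate on which $|u|$ is attained by $\langle u,\cdot\rangle/(\theta|u|)$. This preserves $|gx|\le1$ and multiplies $|\det g|$ by $1/\theta$.

After $i$ steps, $D$ independent draws of $x$ from the event have determinant $O(\theta^i)$. Since $x$ is $\gamma$-thick, this determinant is a.s. $\Omega(\gamma^{D-1})$ in absolute value. So the process stops within $10D$ steps. By Lemma 5.3, the final $gx$ is $\theta^2$-thick.

Let $\lambda$ and $\lambda'$ be the largest and smallest singular values of $g$. Thickness gives $|x|=\Omega(\theta^2|gx|/\lambda')$ a.s. The component of $x$ in the top singular direction is $O(|gx|/\lambda)$. Our choice of coordinates therefore forces $\lambda/\lambda'=O(\theta^{-2})$. It follows that $x$ is $\theta^5$-thick. $\square$

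Thus the elements with absolute value in $\Gamma\cup\{0\}$ form the maximal ideal of a convex valuation ring of $K$. Its residue field $\bar K$ is real closed [6].

Let $\gamma_N>0$ be the internal supremum of the widths at which all slabs have internal probability at most $1/N$. Since $\Gamma$ has no largest element, $\Gamma=\{\gamma>0:\gamma<\gamma_N\text{ for all }N\}$. So the $\gamma_N$ are positive in $\bar K$ and tend to zero there. Hence $\bar K$ is metrizable, and it is complete by saturation.

From now on $x$ and $y$ denote the residues of $x/|x|$ and $y/|y|$. Polyhedral conditions on them are still events of $\mathcal A$ and $\mathcal B$.

The residue $x$ charges no hyperplane, since a hyperplane of $\bar K^D$ lifts into a $(\gamma_N/2)$-slab for every $N$. The same holds for $y$. Indeed, by Lemmas 5.2 and 5.4, the original $y$ is $\gamma$-thick for every $\gamma\in\Gamma$, so its corresponding suprema also lie above $\Gamma$. In particular, $\langle x,y'\rangle>0$ a.s. in $\bar K$.

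A random vector, matrix, or subspace over $\bar K$ is an *$\mathcal A$-variable* if it is an a.s. limit of $\mathcal A$-measurable ones that take countably many values. We define $\mathcal B$-variables likewise. The vector $x$ itself need not be an $\mathcal A$-variable.

Any countably many variables take values over a field $F\subset\bar K$ that is the closure of a countable real closed subfield. This field is real closed and Polish. We may therefore use conditional distributions, $\varepsilon$-nets, and uniform convergence of samples for semialgebraic families.

**Lemma 5.5.** *After conditioning, there are an $\mathcal A$-variable $V\ni x$ and a $\mathcal B$-variable $V'\ni y$ that are a.s. orthogonal subspaces. Their dimensions $r,r'$ are constant. For some $c_0>0$ in $\bar K$, the vector $x$ lies within $c_0$ of any fixed $(r-1)$-dimensional subspace with probability zero.*

*Proof.* Let $r$ be the least integer for which some event of positive probability has the following property: for every $N$, the vector $x$ is a.s. within $\gamma_N$ of one of countably many $r$-dimensional subspaces. Condition on this event.

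By minimality, for some $c_0$ no countably many $c_0$-neighborhoods of $(r-1)$-dimensional subspaces have full probability. Condition on the complement of such a union of the greatest probability. This gives the last assertion.

Let $V_N$ be the first subspace of the $N$th list that is within $\gamma_N$ of $x$. If $x$ is within $\xi$ of two $r$-dimensional subspaces with positive probability, then they are within $O(\xi/c_0)$ of each other. Otherwise $x$ would be within $c_0$ of a hyperplane of one of them. So the $V_N$ converge a.s. to a subspace $V\ni x$. Construct $V'$ in the same way, decreasing $c_0$ if necessary.

Suppose that the inner product has norm at least $c_1>0$ on $V\times V'$ with positive probability. Condition on this, and on $V,V'$ being within $\xi$ of fixed subspaces $U,U'$, where $\xi$ is much smaller than $c_0^2c_1$. Some unit vector $u\in U$ acts on $U'$ with norm $\Omega(c_1)$. So $|\langle u,y'\rangle|=\Omega(c_0c_1)$ a.s., and consequently $\langle x,y'\rangle=\Omega(c_0^2c_1)$ a.s. Lemmas 5.2 and 5.3 now produce an element of $\Gamma$ with nonzero residue, a contradiction. $\square$

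### 5.2. Finding Many Linear Equations

Let $k$ be the largest integer such that, with positive probability, $V$ lies in a $\mathcal B$-variable $L$ of codimension $k$. By Lemma 5.5, $k\ge r'\ge1$. We condition successively on

- the event $V\subset L$;
- the coordinate and sign at which $|x|=1$ is attained, so that $x$ lies in a fixed affine hyperplane $H$;
- a coordinate projection $P$ mapping $L$ bijectively onto $\bar K^{D-k}$, with inverse $\Lambda$; and
- an $\mathcal A$-event on which the density of $\mu$ is bounded.

**Observation 5.6.** *Let $V_1,V_2,\dots$ be copies of $V$ that are conditionally independent given $\mathcal B$. Almost surely, each one enlarges the span of its predecessors until that span is $L$.*

*Proof.* Generate the copies from $\mathcal B$ and independent random numbers. If the assertion fails for $V_{i+1}$, we can fix the first $i$ numbers so that $V_1+\dots+V_i$ contradicts the maximality of $k$. $\square$

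We need a coarse description of $x$ that a hyperplane chosen from $\mathcal B$ rarely cuts. Given polytopes $C_1,\dots,C_l$, say that a linear functional *hits* the index $i$ if $i=0$ or the functional vanishes somewhere on $C_i$.

**Lemma 5.7.** *Let $r<1+\kappa_1$ and let $\zeta>0$ be real. There are polytopes $C_1,\dots,C_l\subset\bar K^{D-k}$, each with at most $M$ vertices, where $M$ depends only on $D$. There is an index $\iota$, drawn from a distribution determined by $\mathcal A$, such that $\iota=0$ or $Px\in C_\iota$. Finally, there are a distribution $\lambda$ on the indices and an event $B_0\in\mathcal B$ of positive probability such that*

(i) *every nonzero functional hits a set of $\lambda$-measure at most $\zeta$; and*

(ii) *on $B_0$, the conditional distribution of $\iota$ given $\mathcal B$ is within $\zeta$ of $\lambda$ in total variation.*

*Proof.* It suffices to arrange that every $\mathcal B$-measurable unit functional $u$ with finitely many values hits $\iota$ with probability at most $\zeta$. Indeed, only finitely many sets of indices can be hit, so $u$ may be chosen worst possible for the conditional distribution of $\iota$. Some $\lambda$ in the support of this random distribution then satisfies (i), and (ii) defines $B_0$.

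By Observation 5.6, there is $c_1>0$ in $\bar K$ with the following property. Except with probability $(\zeta/3)^D$, every $uP$ has norm at least $c_1$ on one of $V_1,\dots,V_D$. By Jensen's inequality, $uP$ has norm less than $c_1$ on $V$ with probability at most $\zeta/3$.

Take $\xi>0$ much smaller than $c_0c_1$. Except with probability $\zeta/3$, the subspace $V$ is within $\xi$ of one of finitely many fixed subspaces. In the exceptional case put $\iota=0$. Otherwise assign $V$ to the first such subspace $U$, and treat each $U$ of positive probability separately.

Project $x$ onto the $(r-1)$-flat $U\cap H$, which moves it by $O(\xi)$. If $r=1$, this flat is a point, and we use it as the only polytope. If $r>1$, apply Fact 2.1 over $K$ to the projected list, with a large finite $s$, and take residues of the vertices. Let $f_i$ be the conditional probability of class $i$ given $\mathcal A$, and choose $\iota=i$ with probability $f_i$. To obtain $C_i$, add a cube of radius $O(\xi)$ to the $i$th polytope and apply $P$.

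Suppose that $uP$ has norm at least $c_1/2$ on $U$. No polytope lies in a strip $|uP|=O(\xi)$, since its class would then be within $c_0$ of an $(r-1)$-dimensional subspace. So if $u$ hits $i$, the $i$th polytope is crossed by one of two hyperplanes bounding such a strip. This happens for no $i$ if $r=1$, and for $O(s^{1-1/(r-1)})$ indices otherwise.

Let $B_i$ be the event that $uP$ has norm at least $c_1/2$ on $U$ and $u$ hits $i$. Condition 3 and concavity give
$$\sum_i\mathbb E[f_i1_{B_i}]\le O(s^{-1/p})\sum_i\nu(B_i)^{1/q}=O\big(s^{1-1/p-1/(q(r-1))}\big).$$
The exponent is negative because $r-1<\kappa_1$. For large $s$, the sum over all $U$ is therefore at most $\zeta/3$. $\square$

The next lemma is a cutting lemma for lower envelopes. Its face count is the one familiar from Minkowski sums [20].

**Lemma 5.8.** *Fix $\eta>0$, and let $(\psi_1,\dots,\psi_J)$ be a random tuple of vectors in $F^k$. Then $F^k$ can be covered by $O((J\log J)^{k-1})$ cones, each with $k$ generators, such that the following holds for each cone. With probability at least $1-\eta$, a single index $j$ minimizes $\langle\psi_j,\cdot\rangle$ throughout the cone.*

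*Proof.* Say that a tuple *splits* a cone if there is no such index. This is decided by the signs of $O(J^2)$ linear functions of the $k^2$ coordinates of the generators. The resulting range space has VC-dimension $O(\log J)$. By the $\varepsilon$-net theorem [13], there are $m=O(\log J)$ tuples such that every cone that is split with probability above $\eta$ is split by one of them.

It remains to cover the space by $O((mJ)^{k-1})$ cones that none of these tuples splits. This assertion is first-order, so we may work over $\mathbb R$. By a limiting argument, we may also assume general position.

Overlay the $m$ minimization diagrams on a facet of $[-1,1]^k$. Each vertex is determined by at most $k-1$ tuples. For $k-1$ given tuples $(\psi_{ij})_j$, these vertices are projections of vertices of the polyhedron
$$\{(z,t_1,\dots,t_{k-1}):z\text{ in the facet},\ t_i\le\langle\psi_{ij},z\rangle\text{ for all }i,j\}.$$
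It has dimension $2k-2$ and $O(J)$ facets, so it has $O(J^{k-1})$ vertices by the upper bound theorem. The overlay thus has $O((mJ)^{k-1})$ vertices, each incident to $O(1)$ faces. Its barycentric subdivision supplies the cones. $\square$

**Lemma 5.9.** *If $r<1+\kappa_1$, then $k\ge1+\kappa_2$.*

*Proof.* Fix a small $\eta>0$ and a large $J$, and apply Lemma 5.7 with $\zeta=\eta/J$. Condition on any $\mathcal B$-event $B\subset B_0$ of positive probability. We construct a partition of $B$ into $O((J\log J)^{k-1})$ events of $\mathcal B$ whose mutual information with $\mathcal A$ is at least $(1-5\eta)\log J-O(1)$. The constants do not depend on $B$ or $J$.

Draw $\Lambda_1$ from the conditional distribution of $\Lambda$ given $\mathcal A$. For $j=2,\dots,J$, take $\Lambda_j$ from an independent copy $(x_j,y_j)$ of the system. Let $\psi_j(w)$ and $y^\circ$ consist of the $k$ coordinates of $\Lambda_jw$ and of $y$ that $P$ omits. Then
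$$\langle\Lambda_jw,y\rangle=\langle w,Py\rangle+\langle\psi_j(w),y^\circ\rangle.$$

Apply Lemma 5.8, with $\eta/M$, to $(\psi_2(w),\dots,\psi_J(w))$, where $w$ is a uniformly random vertex of a $\lambda$-random polytope. Partition $B$ according to the first cone that contains $y^\circ$. Let $G$ be the event that, for some vertex $w$ of $C_\iota$ and some generator $z$ of this cone, $j=1$ is the only minimizer of $\langle\psi_j(w),z\rangle$.

We claim that $\Pr(G)\ge1-5\eta$. Almost surely $V$ lies in the image of $\Lambda_1$, so $\langle\Lambda_1Px,y\rangle=\langle x,y\rangle=0$. Hence, if $\iota\ne0$, some vertex $w$ of $C_\iota$ satisfies $\langle\Lambda_1w,y\rangle\le0$.

For $j\ge2$, the functional $u_j=\langle\Lambda_j\,\cdot\,,y\rangle$ is a.s. positive at $Px_j$. Apply (ii) to the $j$th copy, with $y$ fixed. It shows that the polytopes on which $u_j$ is everywhere negative have $\lambda$-measure at most $\zeta$. Now use (i), and apply (ii) to the original system with $\Lambda_j$ fixed. We find that $u_j$ is positive on all of $C_\iota$, except with probability $3\zeta$.

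So, except with probability $3\eta$, the index 1 is the only minimizer at $y^\circ$. Except with probability $\eta+\zeta$, the indices $2,\dots,J$ have a common minimizer on the cone for every vertex of $C_\iota$. When both statements hold, index 1 beats that minimizer at some generator. This proves the claim.

Now replace the cone by an independent copy of itself. The pair $(\iota,\Lambda_1)$ is distributed as $(\iota,\Lambda)$, which by (ii) is within $\zeta$ of a product distribution. By symmetry among the $J$ maps, $G$ now has probability at most $Mk/J+\zeta=O(1/J)$. All of $\iota,\Lambda_1,\dots,\Lambda_J$ were generated from $\mathcal A$ and independent randomness. The data processing inequality therefore gives the stated mutual information.

Iterate this partitioning $N$ times, starting from $B_0$. By the chain rule and Lemma 5.1(a), letting $N\to\infty$,
$$(1-5\eta)\log J-O(1)\le\frac{(k-1)\log(J\log J)+O(1)}{\kappa_2}.$$
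Finally let $J\to\infty$ and $\eta\to0$. $\square$

If instead $r\ge1+\kappa_1$, interchange the two sides. This exchanges $\kappa_1$ and $\kappa_2$, and the new $k$ is at least the old $r$. So we may assume $k\ge1+\kappa_2$ in all cases.

### 5.3. Counting Dimensions

**Lemma 5.10.** *$D\ge6$.*

*Proof.* We have $k\ge3$, so it suffices to exclude $\dim L\le2$. Make the system ergodic again. If $V=L$, this subspace is measurable on both sides and hence constant. Then $x$ charges a hyperplane, which is impossible.

Otherwise $r=1$ and $\dim L=2$. Now $x$ is an $\mathcal A$-variable; let $C$ be the support of its distribution. By Observation 5.6, its conditional distribution given $\mathcal B$ has no atoms on the line $L\cap H$. So $x$ a.s. lies strictly between two points of $C$ on this line. Consequently, any functional that is nonnegative on $C$ and vanishes at $x$ also vanishes at a conditionally independent copy $x'$.

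The transition $x\mapsto x'$ defines a stationary Markov chain. Its invariant sets give common events, so it is ergodic, and its trajectory is a.s. dense in $C$. Almost every $y$ is nonnegative on $C$ and vanishes at $x$. It therefore vanishes on all of $C$, which contradicts $\langle x,y'\rangle>0$. $\square$

*Proof of $(*)$.* Put $W=L^\perp$. Replace $x$ by $\Pi_Va$, where the coordinates of $a\in F^D$ are new independent random variables without atoms. The new $x$ is an $F$-valued Borel random vector. It is orthogonal to $W$ and charges no hyperplane. By Jensen's inequality, condition 3 holds for functions of $x$ and of $W$.

Choose a subspace $U$ and an integer $j\ge1$ with $\Pr(\dim(W\cap U)\ge j)>0$, so as to maximize $\beta=j/\dim U$. Among such choices, minimize $D'=\dim U$. Then $\beta\ge k/D$ and $j\le k$. Condition on this event, replace $W$ by $W\cap U$, and replace $x$ by $\Pi_Ux$. We work in $U\cong F^{D'}$ from now on. Here $\dim W=j$, and every proper nonzero subspace $U'$ satisfies
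$$\dim(W\cap U')\le\beta\dim U'-1/D\quad\text{a.s.}\tag{1}$$

Scale $x$ so that its first coordinate is 1. Condition on $x$ lying in an irreducible variety $Z$ of the least possible dimension $e$. Proper subvarieties of $Z$ now have probability zero. Since $x$ charges no hyperplane, $e\ge1$. Let $T$ be the span of $x$ and the tangent space of $Z$ at $x$. It has dimension $h=e+1$. Condition on the rank of the inner product on $T\times W$, and let $c$ be the larger of this rank and 1.

Given $W$, the point $x$ lies in a semialgebraic set of bounded complexity and dimension at most $e-c$. For positive rank this follows from the implicit function theorem. For rank zero it follows because $Z\cap W^\perp$ is a proper subvariety.

Project onto $e$ coordinates that are algebraically independent on $Z$, and apply Fact 2.2 to a large sample. Each cell has probability at most $2^{1-s}$, and the zero sets have probability zero. Given $W$, only $O(2^{s(1-c/e)})$ cells are possible. So the cell has mutual information at least $(sc/e)\log2-O(1)$ with $W$. Lemma 5.1(a) gives $e\ge c\kappa_1$. By the Cauchy–Schwarz inequality,
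$$hk\ge(1+c\kappa_1)(1+\kappa_2)\ge(1+\kappa\sqrt c)^2.\tag{2}$$

We finish with a correlation argument in the style of Forster [11]. Let $C$ be the best constant in $\mathbb E[fg]\le C\|f\|_p\|g\|_q$. For a small real $t>0$, choose $f(x)$ and $g(W)$ of norm 1 with $\mathbb E[fg]\ge C/(1+t^3)$. Let $\mathbb E'$ be expectation reweighted by $fg$, and put $\mu'=f^p\mu$ and $\nu'=g^q\nu$. Then, for all nonnegative $f_1(x)$ and $g_1(W)$,
$$\mathbb E'[f_1g_1]\le(1+t^3)\|f_1\|_{L^p(\mu')}\|g_1\|_{L^q(\nu')}.$$

Insert $f_1=1\pm ta$ and $g_1=1\pm tb$, where $a$ and $b$ are bounded and have mean zero under $\mu'$ and $\nu'$, respectively. Taking $a=0$ gives $\mathbb E'b=O(t)$. Averaging the two signs gives
$$\mathbb E'[ab]\le\tfrac12(p-1)\,\mathbb E_{\mu'}a^2+\tfrac12(q-1)\,\mathbb E_{\nu'}b^2+O(t).\tag{3}$$

By (1) and uniform convergence, Fact 2.3 applies to a large sample from $\nu'$. Apply the resulting map to $W$, and its inverse transpose to $T$. The entries of the projectors lie in $[-1,1]$, and we replace them by their real standard parts. Then $\mathbb E_{\nu'}\Pi_W=\beta I+O(t)$. Moreover, $\operatorname{tr}(\Pi_T\Pi_W)\le c$ a.s., because the rank of the pairing has not changed.

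Put $A=\Pi_T-\mathbb E_{\mu'}\Pi_T$ and $B=\mathbb E_{\nu'}\Pi_W-\Pi_W$. In the Frobenius norm,
$$\mathbb E'\operatorname{tr}(AB)\ge\beta h-c-O(t),\qquad\mathbb E_{\mu'}\|A\|^2\le h-\frac{h^2}{D'},\qquad\mathbb E_{\nu'}\|B\|^2\le j-\frac{j^2}{D'}.$$
Sum (3) over the entries of $\lambda A$ and $B/\lambda$, let $t\to0$, and optimize the real number $\lambda>0$. Using $(1-u)(1-v)\le(1-\sqrt{uv})^2$, we get
$$\kappa(\beta h-c)\le\sqrt{hj(1-h/D')(1-j/D')}\le\sqrt{hj}-\beta h.$$
Since $\beta\ge k/D$ and $j\le k$, division by $hk$ yields
$$\frac{\kappa+1}D\le\frac{c\kappa}{hk}+\frac1{\sqrt{hk}}.$$
Together with (2), this is $(*)$. Theorem 4.2 is proved. $\square$

## 6. Final Remarks and Further Research

Hopcroft's problem in $\mathbb R^{m-1}$ asks whether two sets of $n$ nonzero vectors in $\mathbb R^m$ contain an orthogonal pair, one from each set. For real inputs, the best published exponent is $2-2/m$ [8]. The squaring reduction used by Erickson [10] and Williams [21] carries over to clustering.

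**Proposition 6.1.** *If $m(m+1)/2\le d$, then Hopcroft's problem in $\mathbb R^{m-1}$ reduces in linear time to complete linkage clustering in $\mathbb R^d$.*

*Proof.* Map $a$ in the first set to $(aa^T/\langle a,a\rangle,0)$, and $b$ in the second set to $(bb^T/\langle b,b\rangle,2)$. With the Frobenius norm, these points lie in a Euclidean flat of dimension $m(m+1)/2$. Squared distances within a set are at most 2. Between the sets they equal $6-2\cos^2\angle(a,b)$. So the last merging has distance $\sqrt6$ exactly when an orthogonal pair exists. $\square$

For the largest such $m$ we have $2d+4<(m+2)^2$. Thus our exponent is below $2-2/(m+2)$, while an exponent below $2-2/m$ would improve the bound for Hopcroft's problem. The gap is $O(1/d)$, and it would be interesting to close it.

Three other questions remain. For clustering in dimension $d=4$, our method does not beat the classical exponent $4/3$. Our queries must be known in advance, and we do not know whether an online structure can match their cost. Finally, a quantitative proof of Lemma 4.3 would give an explicit dependence on the dimension.

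## References

1. P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, and E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete & Computational Geometry*, **6**:407–422, 1991.
2. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, **4**:925–939, 1976.
3. S. Albeverio, J. E. Fenstad, R. Høegh-Krohn, and T. Lindstrøm. *Nonstandard Methods in Stochastic Analysis and Mathematical Physics*. Academic Press, 1986.
4. S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete & Computational Geometry*, **47**:577–597, 2012.
5. J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geometric and Functional Analysis*, **17**:1343–1415, 2008.
6. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer-Verlag, 1998.
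7. P. B. Callahan and S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *Journal of the ACM*, **42**:67–90, 1995.
8. T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. arXiv:2111.03744, 2021.
9. K. Cheng, G. Mo, and H. Ding. Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536, 2026.
10. J. Erickson. New lower bounds for halfspace emptiness. *Proceedings of the 37th Symposium on Foundations of Computer Science*, pp. 472–481, 1996.
11. J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, **65**:612–625, 2002.
12. L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, **181**:155–190, 2015.
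13. D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, **2**:127–151, 1987.
14. D. Krznaric and C. Levcopoulos. Fast algorithms for complete linkage clustering. *Discrete & Computational Geometry*, **19**:131–145, 1998.
15. D. Krznaric and C. Levcopoulos. Optimal algorithms for complete linkage clustering in $d$ dimensions. *Theoretical Computer Science*, **286**:139–149, 2002.
16. J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry*, **8**:315–334, 1992.
17. J. Matoušek. Reporting points in halfspaces. *Computational Geometry*, **2**:169–186, 1992.
18. F. Murtagh. Complexities of hierarchic clustering algorithms: state of the art. *Computational Statistics Quarterly*, **1**:101–113, 1984.
19. B. Saha, Y. Xu, and C. Ye. Furthest pair requires quadratic time in superconstant dimension under SETH. arXiv:2606.25887, 2026.
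20. C. Weibel. Maximal $f$-vectors of Minkowski sums of large numbers of polytopes. arXiv:1002.0155, 2010.
21. R. Williams. On the difference between closest, furthest, and orthogonal pairs: nearly-linear vs barely-subquadratic complexity in computational geometry. arXiv:1709.05282, 2017.
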